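# ON MULTIVALUED GENERAL QUASI-VARIATIONAL INEQUALITIES THAT ARE CONTRACTIVE ONLY ALONG A HYPERPLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study multivalued general quasi-variational inequalities in a real Hilbert space. The data are Lipschitz continuous, and the values of the multivalued term are compact but need not be convex. The existence and convergence theorem of Noor imposes a smallness condition in every direction. We show that a weaker condition, imposed only along one hyperplane, is sufficient when a coercivity condition holds. In the remaining direction no monotonicity is needed and the Lipschitz constants are arbitrary. An explicit algorithm with one projection per step then converges strongly to a solution. If the weaker condition holds in all directions, coercivity is unnecessary and the convergence is linear. The hyperplane cannot be replaced by a subspace of codimension two, and our condition on the monotonicity and Lipschitz constants is optimal. As an application, the variational inequality for a bounded positive semidefinite self-adjoint operator is solvable on every bounded closed convex set, under every compact-valued $\mu$-Lipschitz perturbation, if and only if $\mu$ does not exceed the second min-max eigenvalue.

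**Key words:** Quasi-Variational Inequalities, Wiener-Hopf Equations, Nonconvex Multivalued Mappings, Iterative Algorithm, Convergence Analysis.

**AMS (MOS) subject classifications:** 49J40, 47J20, 47H04.

## 1. Introduction

Quasi-variational inequalities describe equilibria whose constraints depend on the unknown state. When the operator contains a multivalued term with nonconvex values, the usual topological existence arguments are not available, and one normally combines the projection technique with the contraction theorem of Nadler [9]. This is the approach of Noor [11, Theorem 3.2], who proved existence and the convergence of a Wiener-Hopf iteration under hypotheses which guarantee that

$$\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho\xi\mu+2\sqrt{1-2\sigma+\delta^2}+\gamma<1. \tag{1.1}$$

Here $(\alpha,\beta)$ and $(\sigma,\delta)$ are the strong monotonicity and Lipschitz constants of two operators $T$ and $g$, the number $\xi\mu$ is the Lipschitz constant of the multivalued term, $\gamma$ measures the motion of the constraint set, and $\rho$ is a stepsize.

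For single-valued problems with $g=I$, the corresponding condition of Noor and Oettli [12] was relaxed to $\gamma<\alpha/\beta$ by Nesterov and Scrimali [10]. For translated sets, Wachsmuth [15] obtained $\gamma<2\sqrt{\alpha\beta}/(\alpha+\beta)$ when $T$ is a gradient, and showed that both bounds are sharp for unique solvability. For a translated set $m(u)+K$, Adly, Cojocaru, and Le [1] obtained linear convergence when the pair $(T,I-m)$ is strongly monotone; see also Jardim, Sagastizábal, and Solodov [6] for a recent decomposition method. These linear convergence results use hypotheses in all directions, which force uniqueness. Topological methods go beyond uniqueness, but they restrict the shape of the values of the multivalued term [4].

We show that one direction can be exempted from the smallness condition, with no restriction on the shape of the values. For Lipschitz continuous data, we replace (1.1) by a weaker inequality and require it only for pairs of points whose difference lies in a fixed hyperplane. Under a coercivity condition, which holds for uniformly bounded constraint sets and strongly monotone $g$, a solution exists and an explicit algorithm converges strongly. The problem may be nonmonotone and may have many solutions. To our knowledge, this result and the second eigenvalue threshold that follows from it are new.

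The splitting into a contractive part and one scalar equation is in the spirit of the Lyapunov-Schmidt method, and the use of monotone scalar iterates recalls Hillam [5]. In our setting the contractive part has no unique solution to substitute into the scalar equation. We therefore work with an invariant cone for the residual.

In Section 2, we formulate the problem and the assumptions. Section 3 contains the algorithm, the main theorem, and its consequences. In Section 4, we prove that neither the codimension nor the condition on the constants can be improved.

## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $C(H)$ be the family of its nonempty compact subsets, with the Hausdorff metric $M$. Let $T,A,g:H\to H$ and $V:H\to C(H)$. For each $u\in H$, let $K(u)$ be a nonempty closed convex set, with projection $P_{K(u)}$. We seek $u\in H$ and $w\in V(u)$ such that $g(u)\in K(u)$ and

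$$\langle Tu+Aw,\,y-g(u)\rangle\ge0\quad\text{for all } y\in K(u). \tag{2.1}$$

This is the *multivalued general quasi-variational inequality*. In [11] only points $y$ in the range of $g$ are tested, which is the same problem under the hypotheses made there, since $g$ is then onto. For $\rho>0$, the associated *implicit Wiener-Hopf equations* [11,13] can be written without $g^{-1}$ as

$$g(u)=P_{K(u)}z,\qquad Tu+\rho^{-1}(z-P_{K(u)}z)=-Aw,\qquad w\in V(u). \tag{2.2}$$

For arbitrary $u,w\in H$, we define the residual

$$R(u,w)=g(u)-P_{K(u)}[g(u)-\rho(Tu+Aw)].$$

**Definition 2.1:** The mapping $V$ is *M-Lipschitz* with constant $\mu$ if $M(V(u),V(v))\le\mu\|u-v\|$. The mapping $K$ is *P-Lipschitz* with constant $\gamma$ if

$$\|P_{K(u)}z-P_{K(v)}z\|\le\gamma\|u-v\|\quad\text{for all } z\in H.$$

A Lipschitz or strong monotonicity property holds *along* a closed subspace $E$ if its defining inequality holds whenever $u-v\in E$. When no subspace is mentioned, $E=H$ is meant.

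**Assumption 2.1:** The operators $T,g,A$ are Lipschitz continuous with constants $\bar\beta,\bar\delta,\xi$, the mapping $V$ is M-Lipschitz with constant $\bar\mu$, and $K$ is P-Lipschitz with constant $\bar\gamma$.

**Assumption 2.2:** A closed subspace $E$ and numbers $\rho,\tau>0$ are given. Along $E$, the operators $I-\tau\rho T$ and $I-\tau g$ are Lipschitz continuous with constants $a$ and $b$, the mapping $V$ is M-Lipschitz with constant $\mu$, and $K$ is P-Lipschitz with constant $\gamma$. We put

$$p=a+\tau\rho\xi\mu,\qquad q=b+\tau\gamma,\qquad \theta=\sqrt{p^2+q^2}. \tag{2.3}$$

**Assumption 2.3:** There is $r_*>0$ such that $\langle R(u,w),u\rangle\ge0$ whenever $\|u\|>r_*$ and $w\in V(u)$.

Assumption 2.3 holds for every $\rho$ if the sets $K(u)$ lie in a fixed ball and $\langle g(u),u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$. Our smallness condition is $\theta<1$.

**Special Cases: I.** Under the hypotheses of [11], we may take $E=H$, $\tau=1$, $a=\sqrt{1-2\rho\alpha+\rho^2\beta^2}$, and $b=\sqrt{1-2\sigma+\delta^2}$. Then (1.1) reads $p+q+b<1$, which implies $\theta<1$.

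**II.** If $E=H$, $g=I$, $A=0$, $\tau=1$, and $\rho=\alpha/\beta^2$, then $\theta<1$ is the condition $\gamma<\alpha/\beta$ of [10].

**III.** If, in case II, $T$ is the gradient of a convex function, we may instead take $\rho=2/(\alpha+\beta)$ and $a=(\beta-\alpha)/(\beta+\alpha)$. Then $\theta<1$ is the condition of [15].

We do not claim to cover the pair condition of [1], which is of a different kind.

**Lemma 2.1 [2]:** *Let $K$ be a nonempty closed convex set. Then $x=P_Kz$ if and only if $x\in K$ and $\langle x-z,y-x\rangle\ge0$ for all $y\in K$. The operator $P_K$ is monotone, and both $P_K$ and $I-P_K$ are nonexpansive.*

Hence a pair $u\in H$, $w\in V(u)$ solves (2.1) if and only if $R(u,w)=0$. In that case $z=g(u)-\rho(Tu+Aw)$ solves (2.2). Also, since $P_{m+K}z=z-(I-P_K)(z-m)$, a translated set $m(u)+K$ is P-Lipschitz with the Lipschitz constant of $m$.

The device of letting a stepsize tend to infinity in the next proof comes from [10].

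**Lemma 2.2:** *Let $P_1,P_2$ be projections onto closed convex sets such that $\|P_1z-P_2z\|\le c$ for all $z$. If $x_i=P_iz_i$ and $n_i=z_i-x_i$, then*

$$\langle x_1-x_2,n_1-n_2\rangle\ge-c\|n_1-n_2\|.$$

**Proof:** For $s>0$, Lemma 2.1 gives $x_i=P_i(x_i+sn_i)$. Put $y=P_1(x_2+sn_2)$ and $k=x_1-x_2+s(n_1-n_2)$. Then $\|y-x_2\|\le c$, and $\langle x_1-y,k\rangle\ge0$ because $P_1$ is monotone. Thus $\langle x_1-x_2,k\rangle\ge-c\|k\|$. Divide by $s$ and let $s\to\infty$. $\square$

## 3. Wiener-Hopf Equations Technique

Let $\Pi$ be the orthogonal projection onto $E$. We take an explicit step for the first equation of (2.2), and damp its component across $E$.

**Algorithm 3.1:** Given $0<\varepsilon\le1$, $u_0\in H$, and $w_0\in V(u_0)$, compute for $n=0,1,2,\dots$

$$z_n=g(u_n)-\rho(Tu_n+Aw_n),\qquad r_n=g(u_n)-P_{K(u_n)}z_n,$$

$$u_{n+1}=u_n-\tau\,\Pi r_n-\varepsilon\tau\,(I-\Pi)r_n,$$

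$$w_{n+1}\in V(u_{n+1}):\quad \|w_{n+1}-w_n\|\le M(V(u_{n+1}),V(u_n)). \tag{3.1}$$

The choice (3.1), which is that of [9,11], is possible by compactness. No operator has to be inverted.

**Lemma 3.1:** *Let Assumptions 2.1 and 2.2 hold, and put $F=\tau R$ and $L=\tau(2\bar\delta+\bar\gamma+\rho\bar\beta+\rho\xi\bar\mu)$. Then $F$ is continuous. For all $u,v,w,w'\in H$ with $\|w-w'\|\le\bar\mu\|u-v\|$,*

$$\|F(u,w)-F(v,w')\|\le L\|u-v\|. \tag{3.2}$$

*If $u-v\in E$ and $\|w-w'\|\le\mu\|u-v\|$, then*

$$\|u-v-F(u,w)+F(v,w')\|\le\theta\|u-v\|. \tag{3.3}$$

**Proof:** By Assumption 2.1 and Lemma 2.1,

$$\|R(u,w)-R(v,w')\|\le(2\bar\delta+\bar\gamma+\rho\bar\beta)\|u-v\|+\rho\xi\|w-w'\|,$$

which gives the continuity and (3.2). To prove (3.3), put

$$h=u-v,\quad G=\tau(g(u)-g(v)),\quad t=\tau\rho(Tu-Tv+Aw-Aw'),\quad f=F(u,w)-F(v,w').$$

Lemma 2.2, applied to the two projections occurring in $R(u,w)$ and $R(v,w')$, gives

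$$\langle G-f,f-t\rangle\ge-\tau\gamma\|h\|\,\|f-t\|.$$

Hence $\langle G+d-f,f-t\rangle\ge0$ for a vector $d$ parallel to $f-t$ with $\|d\|\le\tau\gamma\|h\|$.

Let $X=h-t$, $Y=h-G-d$, and $Z=h-f$. Then $\|X\|\le p\|h\|$, $\|Y\|\le q\|h\|$, and $\langle Z-Y,X-Z\rangle\ge0$. The last inequality is equivalent to $\|2Z-X-Y\|\le\|X-Y\|$. By the parallelogram law,

$$\|Z\|\le\tfrac12\big(\|X+Y\|+\|X-Y\|\big)\le\sqrt{\|X\|^2+\|Y\|^2}\le\theta\|h\|.\qquad\square$$

The following lemma is the central step. We state it for a general mapping $F$.

**Lemma 3.2:** *Let $E$ be a closed subspace of codimension at most one. Let $V:H\to C(H)$ be M-Lipschitz with constant $\bar\mu$, and with constant $\mu$ along $E$. Let $F:H\times H\to H$ be continuous and satisfy (3.2) and (3.3) with $\theta<1$. Choose $0<\varepsilon\le1$ so small that*

$$\big(\theta+L\sqrt{2\varepsilon}\big)\big(1+\sqrt{\varepsilon/2}\big)\le1. \tag{3.4}$$

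*Starting from $u_0\in H$ and $w_0\in V(u_0)$, let*

$$F_n=F(u_n,w_n),\qquad u_{n+1}=u_n-\Pi F_n-\varepsilon(I-\Pi)F_n,$$

*with $w_{n+1}$ chosen by (3.1). Then one of the following holds.*

(i) *$\sum\|F_n\|<\infty$, and $(u_n,w_n)$ converges strongly to a pair $(u,w)$ with $w\in V(u)$ and $F(u,w)=0$.*

(ii) *$\|u_n\|\to\infty$, and $\langle F_n,u_n\rangle<0$ for all large $n$.*

*If $E=H$, then $\|F_{n+1}\|\le\theta\|F_n\|$ and (i) holds, whatever the value of $\varepsilon$.*

**Proof:** First note that $\sum\|F_n\|<\infty$ implies the rest of (i). Indeed,

$$\|u_{n+1}-u_n\|\le\|F_n\|,\qquad\|w_{n+1}-w_n\|\le\bar\mu\|F_n\|,$$

so the limits $u,w$ exist. We have $F(u,w)=0$ by continuity, and $w\in V(u)$ because

$$\operatorname{dist}(w,V(u))\le\|w-w_n\|+\bar\mu\|u_n-u\|\to0.$$

If $E=H$, then (3.3) with $u_n-u_{n+1}=F_n$ gives $\|F_{n+1}\|\le\theta\|F_n\|$, and the proof is finished.

Otherwise, let $e$ be a unit normal to $E$, and write $F_n=y_n+c_ne$ with $y_n\in E$. Put $u'=u_n-y_n$, so that $u_{n+1}=u'-\varepsilon c_ne$. By the triangle inequality for $M$,

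$$\|w_{n+1}-w_n\|\le\mu\|y_n\|+\bar\mu\varepsilon|c_n|.$$

Hence the segment from $w_n$ to $w_{n+1}$ contains a point $w'$ with

$$\|w_n-w'\|\le\mu\|y_n\|,\qquad\|w'-w_{n+1}\|\le\bar\mu\varepsilon|c_n|.$$

This point need not belong to $V(u')$, and (3.2) and (3.3) do not require it to. They give

$$\|F(u',w')-c_ne\|\le\theta\|y_n\|,\qquad\|F_{n+1}-F(u',w')\|\le L\varepsilon|c_n|.$$

Therefore

$$\|y_{n+1}+(c_{n+1}-c_n)e\|\le\theta\|y_n\|+L\varepsilon|c_n|. \tag{3.5}$$

Put $\eta=\sqrt{\varepsilon/2}$ and $\theta_1=\theta+2L\eta$. Then $\varepsilon=2\eta^2$, and (3.4) says that $\theta_1(1+\eta)\le1$.

*Case 1: $\|y_n\|>\eta|c_n|$ for all $n$.* By (3.5), $\|y_{n+1}\|\le\theta_1\|y_n\|$. Since $\theta_1<1$, both $y_n$ and $c_n$ decay geometrically, and (i) holds.

*Case 2: $\|y_N\|\le\eta|c_N|$ for some $N$.* If $c_N=0$, then (3.5) gives $F_n=0$ for all $n\ge N$, and (i) holds. Assume that $c_N\ne0$. Put $\chi=\eta\theta_1$, so that $\chi<1$ and $\chi\le\eta(1-\chi)$.

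If $\|y_n\|\le\eta|c_n|$ and $c_n\neq0$, the right side of (3.5) is at most $\chi|c_n|$. Thus $c_{n+1}/c_n\ge1-\chi>0$, and

$$\|y_{n+1}\|\le\chi|c_n|\le\eta(1-\chi)|c_n|\le\eta|c_{n+1}|.$$

By induction, for all $n\ge N$ we have $\|y_n\|\le\eta|c_n|$, and $c_n$ is nonzero with the sign of $c_N$.

Let $s_n=\langle u_n,e\rangle$. Since $s_{n+1}=s_n-\varepsilon c_n$ and $\Pi u_{n+1}=\Pi u_n-y_n$, it follows that

$$\varepsilon\sum_{k=N}^{n-1}|c_k|=|s_n-s_N|,\qquad \|\Pi u_n\|\le\|\Pi u_N\|+\frac{\eta}{\varepsilon}|s_n-s_N|.$$

If $\{s_n\}$ is bounded, then $\sum\|F_n\|<\infty$ and (i) holds. If not, $|s_n|\to\infty$, and eventually $s_n$ and $c_n$ have opposite signs. Using $\eta^2/\varepsilon=1/2$, we obtain for all large $n$

$$\langle F_n,u_n\rangle=c_ns_n+\langle y_n,\Pi u_n\rangle\le|c_n|\Big(-|s_n|+\eta\|\Pi u_N\|+\tfrac12|s_n-s_N|\Big)<0.$$

This is (ii). $\square$

We now prove the main result.

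**Theorem 3.1:** *Let Assumptions 2.1 and 2.2 hold with a subspace $E$ of codimension at most one.*

(a) *Let $\theta<1$, let $\varepsilon$ satisfy (3.4) with $L$ from Lemma 3.1, and let Assumption 2.3 hold. Then, from any starting point, the sequences $\{z_n\}$, $\{u_n\}$, $\{w_n\}$ of Algorithm 3.1 converge strongly to a solution $z,u,w$ of (2.2), and $(u,w)$ solves (2.1). Moreover, $\sum\|r_n\|<\infty$. Without Assumption 2.3, the only other possibility is $\|u_n\|\to\infty$.*

(b) *If $\theta<1$ and $E=H$, the convergence in (a) holds without Assumption 2.3, and*

$$\|u_n-u\|\le\frac{\tau\|r_0\|}{1-\theta}\,\theta^n.$$

(c) *If $\theta=1$ and Assumption 2.3 holds, then (2.1) still has a solution.*

**Proof:** Parts (a) and (b) follow from Lemmas 3.1 and 3.2 with $F=\tau R$. Assumption 2.3 excludes alternative (ii), and $z_n$ converges by the continuity of $g,T,A$.

For (c), let $k\ge2$ and

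$$F^{(k)}(u,w)=(1-1/k)F(u,w)+u/k.$$

This mapping satisfies (3.2) with constant $L+1$ and (3.3) with constant $1-1/k$. Also $\langle F^{(k)}(u,w),u\rangle>0$ for $\|u\|>r_*$ and $w\in V(u)$. By Lemma 3.2 it has a zero $(u^k,w^k)$ with $w^k\in V(u^k)$, and necessarily $\|u^k\|\le r_*$. Hence

$$F(u^k,w^k)=-u^k/(k-1)\to0.$$

We pass to the limit by adapting the demiclosedness argument for multivalued nonexpansive mappings [8]. Along a subsequence, $u^k\to u$ weakly. Put

$$h^k=\Pi(u^k-u),\qquad v^k=u^k-h^k.$$

Then $h^k\to0$ weakly, and $v^k\to u$ strongly because $\dim E^\perp\le1$. Choose $\hat w^k\in V(v^k)$ with $\|w^k-\hat w^k\|\le\mu\|h^k\|$. Since $\operatorname{dist}(\hat w^k,V(u))\to0$ and $V(u)$ is compact, we may assume that $\hat w^k\to w\in V(u)$ strongly. Thus

$$f^k=F(v^k,\hat w^k)-F(u^k,w^k)\to F(u,w)$$

strongly. By (3.3), $\|h^k+f^k\|\le\|h^k\|$, so $\|f^k\|^2\le-2\langle h^k,f^k\rangle\to0$. Therefore $F(u,w)=0$. $\square$

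**Remark 3.1:** By Special Case I, part (b) applies to all data satisfying the hypotheses of [11, Theorem 3.2]. Assumption 2.3 cannot be omitted from the existence assertion in (a): take $H=K(u)=\mathbb R$, $E=\{0\}$, $g=I$, $A=0$, and $Tu=1$.

We next express the condition on $\theta$ through the usual constants.

**Corollary 3.1:** *Let Assumption 2.1 hold, and let $E$ be a closed subspace of codimension at most one. Along $E$, let $T,g$ be strongly monotone with constants $\alpha,\sigma$ and Lipschitz continuous with constants $\beta\ge\alpha$, $\delta\ge\sigma$. Along $E$, let $V,K$ have constants $\mu,\gamma$, where $\xi\mu<\alpha$ and $\gamma<\sigma$. Put*

$$\phi=\arccos\frac\alpha\beta+\arcsin\frac{\xi\mu}\beta,\qquad \psi=\arccos\frac\sigma\delta+\arcsin\frac\gamma\delta,\qquad\Theta=\phi+\psi. \tag{3.6}$$

*Then Assumption 2.2 holds with*

$$\tau=\frac{\cos\psi}{\sqrt{\delta^2-\gamma^2}},\qquad \tau\rho=\frac{\cos\phi}{\sqrt{\beta^2-\xi^2\mu^2}},\qquad\theta^2=\sin^2\phi+\sin^2\psi.$$

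*In particular, $\theta<1$ if $\Theta<\pi/2$, and $\theta=1$ if $\Theta=\pi/2$.*

**Proof:** The angles $\phi,\psi$ lie in $[0,\pi/2)$. Write $\phi=\phi_0+\phi_1$ as in (3.6), and put $k=\tau\rho$. Then

$$k\beta=\frac{\cos\phi}{\cos\phi_1}=\cos\phi_0-\sin\phi_0\tan\phi_1.$$

Expanding $\|u-v-k(Tu-Tv)\|^2$, we may take

$$a^2=1-2k\alpha+k^2\beta^2=(\cos\phi_0-k\beta)^2+\sin^2\phi_0=\frac{\sin^2\phi_0}{\cos^2\phi_1}.$$

Hence $p=a+k\beta\sin\phi_1=\sin\phi$. The same computation for $g$ gives $q=\sin\psi$. Finally, $\theta^2=1-\cos\Theta\cos(\phi-\psi)$. $\square$

The exempt direction may also be a nonlinear scalar quantity, such as a capped total flow. In the next result the constraint sets may be unbounded.

**Corollary 3.2:** *For $0\le t\le1$, let $(T,A,g,V_t,K_t)$ satisfy Assumptions 2.1 and 2.2 with $E=H$ and $\theta<1$, all constants and stepsizes being independent of $t$. Suppose that, for some $c$ and all $t,t',u,z$,*

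$$M(V_t(u),V_{t'}(u))\le c|t-t'|,\qquad\|P_{K_t(u)}z-P_{K_{t'}(u)}z\|\le c|t-t'|.$$

*Let $\ell:H\to[0,1]$ be Lipschitz continuous with constant $l$. Then (2.1), with $V(u)=V_{\ell(u)}(u)$ and $K(u)=K_{\ell(u)}(u)$, has a solution, however large $c$ and $l$ are.*

**Proof:** For $\nu>0$ and $s\in\mathbb R$, let $[s]$ be the point of $[0,1]$ nearest to $s/\nu$. On $H\times\mathbb R$ define

$$\hat T(u,s)=(Tu,0),\qquad \hat A(w,s)=(Aw,0),\qquad\hat g(u,s)=(g(u),s),$$

$$\hat V(u,s)=V_{[s]}(u)\times\{0\},\qquad\hat K(u,s)=K_{[s]}(u)\times\{\nu\ell(u)\}.$$

Assumption 2.1 holds for these data. Along the hyperplane $H\times\{0\}$, Assumption 2.2 holds with $\gamma$ replaced by $\sqrt{\gamma^2+\nu^2l^2}$. We fix $\nu$ so small that the new value of $\theta$ is less than one.

The residual is $(R_{[s]}(u,w),\,s-\nu\ell(u))$, where $R_t$ is the residual formed with $K_t$. Given $w\in V_t(u)$, choose $w'\in V_t(0)$ with $\|w-w'\|\le\mu\|u\|$. The vectors $R_t(0,w')$ are bounded uniformly in $t$ and $w'\in V_t(0)$. So (3.3) gives a constant $c'$ such that

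$$\tau\langle R_t(u,w),u\rangle\ge(1-\theta)\|u\|^2-c'\|u\|.$$

Since also $(s-\nu\ell(u))s\ge s^2-\nu|s|$, Assumption 2.3 holds. Theorem 3.1(a) provides a solution. It satisfies $s=\nu\ell(u)$, and hence $[s]=\ell(u)$. $\square$

When $E=H$, the implicit scheme of [11, Algorithm 3.1] also converges under the condition $\theta<1$, with a suitable stepsize.

**Theorem 3.2:** *Let Assumptions 2.1 and 2.2 hold with $E=H$ and $\theta<1$. There is $\kappa\in(0,1)$ such that*

$$\Delta=1-p^2-\frac{b^2}{1-\kappa}-\frac{\tau^2\gamma^2}{\kappa}>0.$$

*For any such $\kappa$ and any $z_0\in H$, the scheme*

$$g(u_n)=P_{K(u_n)}z_n,\qquad z_{n+1}=g(u_n)-\kappa\rho(Tu_n+Aw_n),$$

*with $w_0\in V(u_0)$ and the choice (3.1), is well defined. It converges linearly to a solution of (2.2) with $\kappa\rho$ in place of $\rho$.*

**Proof:** The supremum of $\Delta$ over $\kappa\in(0,1)$ is $1-\theta^2>0$. The mapping $u\mapsto u-\tau g(u)+\tau P_{K(u)}z_n$ is a contraction with constant $q<1$, so $u_n$ exists and is unique.

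For $n\ge1$, define $h,G,t$ as in Lemma 3.1 for the pairs $(u_n,w_n)$ and $(u_{n-1},w_{n-1})$. Put $\Lambda_n=\|G\|^2-\tau^2\gamma^2\|h\|^2$. Since $\|h-G\|\le b\|h\|$,

$$\big((1-b)^2-\tau^2\gamma^2\big)\|h\|^2\le\Lambda_n\le4\|h\|^2, \tag{3.7}$$

and the constant on the left is positive.

For $m=\tau(z_n-z_{n-1})-G$, Lemma 2.2 gives $\langle G,m\rangle\ge-\tau\gamma\|h\|\,\|m\|$. Consequently,

$$\tau^2\|z_n-z_{n-1}\|^2=\|G+m\|^2\ge\Lambda_n.$$

From $\|h-t\|\le p\|h\|$ and Young's inequality,

$$2\langle G,t\rangle\ge(1-p^2)\|h\|^2+\|t\|^2-2b\|h\|\,\|t\|\ge\Big(1-p^2-\frac{b^2}{1-\kappa}\Big)\|h\|^2+\kappa\|t\|^2.$$

Therefore

$$\Lambda_{n+1}\le\tau^2\|z_{n+1}-z_n\|^2=\|G-\kappa t\|^2\le\Lambda_n-\kappa\Delta\|h\|^2\le\Big(1-\frac{\kappa\Delta}4\Big)\Lambda_n.$$

By (3.7) and (3.1), the increments of $z_n$, $u_n$, and $w_n$ decay geometrically. We pass to the limit as in Lemma 3.2. $\square$

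## 4. Optimality of the Conditions

Continuous multivalued mappings of a disc need not have fixed points [14], even when their values have at most three points [7]; see also Bott [3] on the space of three-point subsets of a circle. We need a Lipschitz version of this known phenomenon, and give an explicit construction. Let $D$ be the closed unit disc in $\mathbb R^2$.

**Lemma 4.1:** *There is a mapping $W:\mathbb R^2\to C(\mathbb R^2)$, M-Lipschitz with some constant $L_W$, whose values consist of at most three unit vectors, and such that no $x\in D$ and $\omega\in W(x)$ satisfy*

$$\langle\omega,y-x\rangle\ge0\quad\text{for all } y\in D. \tag{4.1}$$

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. For $0\le t\le1$ and $j=1,2,3$, let

$$m_j(t)=2\pi\min\{1,\max\{0,3t-j+1\}\},$$

$$(f_1,f_2,f_3)=(m_1,\ m_2,\ m_1+m_2-m_3),\qquad(k_1,k_2,k_3)=(m_1-m_3,\ m_2-m_3,\ 0).$$

Then $f_j(0)=k_j(0)=k_j(1)=0$ and $f_j(1)=2\pi$. Moreover, the sets $\{e^{if_j(t)}\}_{j=1}^3$ and $\{e^{ik_j(t)}\}_{j=1}^3$ coincide. On the three successive thirds of $[0,1]$ they both equal $\{1,e^{im_1}\}$, $\{1,e^{im_2}\}$, and $\{1,e^{-im_3}\}$, respectively.

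For $x=re^{2\pi it}$, define

$$W(x)=\begin{cases}\{1\},&r\le1/3,\\ \{e^{i(3r-1)k_j(t)}:j=1,2,3\},&1/3\le r\le2/3,\\ \{e^{i(3-3r)f_j(t)+2\pi i(3r-2)t}:j=1,2,3\},&2/3\le r\le1,\\ \{e^{2\pi it}\},&r\ge1.\end{cases}$$

These formulas are Lipschitz in $(r,t)$. They agree at $r=1/3,\,2/3,\,1$, and give the same set at $t=0$ and $t=1$. Since $W$ is constant near the origin, it is M-Lipschitz on the plane.

If (4.1) holds, then $x$ minimizes $\langle\omega,\cdot\rangle$ on $D$, so $x=-\omega$. But then $\|x\|=1$ and $W(x)=\{x\}$, which gives $\omega=x$, a contradiction. $\square$

We can now determine the exact perturbation threshold for each bounded positive semidefinite self-adjoint operator.

**Theorem 4.1:** *Let $\dim H\ge2$ and $g=A=I$. Let $T$ be linear, bounded, self-adjoint, and positive semidefinite, and let*

$$\alpha_2=\inf_{\dim S=2}\ \max_{h\in S,\ \|h\|=1}\langle Th,h\rangle,$$

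*where $S$ runs over subspaces of $H$. Let $\mu\ge0$.*

(a) *If $\mu\le\alpha_2$, then (2.1) is solvable for every fixed nonempty bounded closed convex set $K$ and every $V:H\to C(H)$ that is M-Lipschitz with constant $\mu$. If $\mu<\alpha_2$, Algorithm 3.1 converges strongly for suitable $E,\rho,\tau,\varepsilon$.*

(b) *If $\mu>\alpha_2$, there are a two-dimensional disc $K$ and such a mapping $V$, with at most three points in each value, for which (2.1) has no solution.*

**Proof:** (a) Let $E$ be the spectral subspace of $T$ for $[\alpha_2,\infty)$. Every unit vector $h\in E^\perp$ satisfies $\langle Th,h\rangle<\alpha_2$, so $\dim E^\perp\le1$ by the definition of $\alpha_2$. Take $\tau=1$ and $\rho>0$ with $\rho\|T\|\le1$. Assumption 2.2 holds with $a=1-\rho\alpha_2$ and $b=\gamma=0$, and hence

$$\theta=1-\rho(\alpha_2-\mu)\le1.$$

Assumption 2.3 holds because $K$ is bounded. Theorem 3.1(a) and (c) give the result.

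(b) Choose a two-dimensional subspace $S$ with $\|P_STP_S\|<\mu$, and identify it isometrically with $\mathbb R^2$. Let $K=D\subset S$ and

$$V(u)=-P_STP_Su+\nu W(P_Su),$$

where $\nu>0$ satisfies $\|P_STP_S\|+\nu L_W\le\mu$. For $u,y\in D$ and $w\in V(u)$, we have

$$\langle Tu+w,y-u\rangle=\nu\langle\omega,y-u\rangle,$$

where $\omega\in W(u)$ corresponds to $w$. Lemma 4.1 shows that there is no solution. $\square$

**Remark 4.1:** Take $T=I$ in the construction of part (b). Then $V$ is constant along $E=S^\perp$. Assumptions 2.1–2.3 hold with $\rho=\tau=1$ and $\theta=0$, and yet there is no solution. Thus *Theorem 3.1 fails in codimension two.* With convex values, a problem on a disc would be solvable by Kakutani's theorem, so the nonconvexity is essential in this example.

**Remark 4.2:** In the setting of Theorem 4.1, condition (1.1) requires $\mu$ to be smaller than the bottom of the spectrum of $T$. For the Laplacian matrix of a connected graph with at least two vertices, this number is zero and (1.1) never holds. Theorem 4.1 gives the exact threshold, which is the first positive eigenvalue.

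Finally, we show that the bound on $\Theta$ is optimal, even when the constants are valid in all directions. Part (a) is modelled on the rotation example of Wachsmuth [15, Theorem 3.6].

**Theorem 4.2:** *Let $0\le\mu<\alpha\le\beta$ and $0\le\gamma<\sigma\le\delta$, and define $\Theta$ by (3.6) with $\xi=1$. In each of the following cases, there is a problem (2.1) in $\mathbb R^4$ with $A=I$ that has these constants along $E=H$ and has no solution.*

(a) *$\Theta\ge\pi/2$. Here $V$ can be taken single-valued.*

(b) *$\Theta>\pi/2$ and $\mu>0$. Here the sets $K(u)$ can be taken inside a fixed ball, and each $V(u)$ has at most three points.*

**Proof:** Regard $H=\mathbb C^2$ as a real Hilbert space with subspace $\mathbb R^2$. Put $\phi_0=\arccos(\alpha/\beta)$ and $\psi_0=\arccos(\sigma/\delta)$. For $0\le s\le1$, define the complex numbers

$$t_s=\beta e^{is\phi_0},\qquad t_s'=\sqrt{\beta^2-s^2\mu^2}\;e^{i(s\phi_0+\arcsin(s\mu/\beta))},$$

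$$g_s=\delta e^{-is\psi_0},\qquad g_s'=\sqrt{\delta^2-s^2\gamma^2}\;e^{-i(s\psi_0+\arcsin(s\gamma/\delta))}.$$

By the law of cosines, $|t_s'-t_s|=s\mu$ and $|g_s'-g_s|=s\gamma$.

The argument of $t_s'/g_s'$ varies continuously from $0$ to $\Theta$. Fix $s$ for which it equals $\pi/2$, noting that $s<1$ in case (b). Then

$$g_s'u\in\mathbb R^2\quad\text{implies}\quad t_s'u\perp\mathbb R^2. \tag{4.2}$$

The operators $Tu=t_su$ and $g(u)=g_su$ have the required constants.

(a) Take a unit vector $e\in\mathbb R^2$, and let

$$K(u)=(g_s-g_s')u+\mathbb R^2,\qquad V(u)=\{(t_s'-t_s)u+e\}.$$

If $g(u)\in K(u)$, then $g_s'u\in\mathbb R^2$. By (4.2), the choice $y=g(u)-e$ makes the left side of (2.1) equal to $-1$.

(b) Let $B$ be the closed ball about the origin of radius $1/(\delta-\gamma)$, and let

$$K(u)=(g_s-g_s')P_Bu+D,\qquad V(u)=(t_s'-t_s)u+\nu W(\operatorname{Re}(g_s'u)),$$

where $\nu>0$ satisfies $s\mu+\nu\delta L_W\le\mu$. These mappings have the required constants.

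If $g(u)\in K(u)$, then $\delta\|u\|\le\gamma\|u\|+1$, so $P_Bu=u$. Hence $x=g_s'u$ lies in $D$, and $K(u)-g(u)=D-x$. By (4.2), inequality (2.1) reduces to (4.1), which has no solution. $\square$

**Remark 4.3:** Consider all problems having the constants of Theorem 4.2 along $E=H$. By Theorem 3.1, Corollary 3.1, and Theorem 4.2, they are all solvable if and only if $\Theta<\pi/2$. For $\mu>0$, those with uniformly bounded constraint sets are all solvable if and only if $\Theta\le\pi/2$. We have not proved convergence of Algorithm 3.1 when $\theta=1$. It would also be interesting to know whether Theorem 3.1 has a counterpart in which the exempt direction varies from point to point, beyond the case treated in Corollary 3.2.
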